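# Sharp Event Comparisons for Randomized Smoothing under Concave Occupancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered randomized smoothing conditions Gaussian noise on a retained set. Khilji, Furutanpey, and Dustdar showed that the log retention probability is concave exactly when the retained laws satisfy the Gaussian KL and Rényi bounds. We show that the same premise gives an explicit comparison for every event, strictly stronger than the optimal conversion of those bounds. We determine the least center shift that can move an event between two given probabilities within a factor of 1.08. We determine it exactly on an explicit central region, which is precisely where two thin bands are the worst retained set. For all probabilities and any number of labels, the optimal radius is given by a finitely supported one-dimensional law. We also prove a local certificate that dominates the conditional Rényi certificate and needs covariance control only on the certified ball.

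## 1 Introduction

Suppose a smoothed classifier discards some noisy inputs, and one of two labels wins three of every four remaining votes. Without a filter, this vote certifies radius $0.674\sigma$ (Cohen et al., 2019). With an arbitrary filter, it certifies nothing (Khilji et al., 2026, Proposition 8). If the log retention probability is concave in the center, their Rényi certificate gives $0.540\sigma$. We show that the best possible radius under this premise is exactly $\frac\sigma2\log3\approx0.549\sigma$.

Theorem 1 of Khilji et al. equates concavity with the Gaussian divergence bounds at all orders. Their two-band example shows that concavity does not give the Gaussian event comparison. Two questions remain. Which event comparison does concavity give, and which radius does it certify?

A better conversion of divergences cannot answer either question. The optimal conversion is known (Riess et al., 2026), and we show that it loses information at every pair of probabilities. We work with the retained law instead. Cutting a projection of that law at a threshold preserves its variance bound on both sides. That bound limits how quickly either conditional variance can grow, and hence how quickly the two conditional means can separate.

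**Contributions.**

- We strengthen the conclusion of the divergence-rate criterion to an explicit event comparison, with no additional premise.
- We prove that the comparison is exact on a central region and within a factor of 1.08 everywhere. Every extremal law has finite support.
- We obtain larger certified radii from the same counts. For a covariance bound on a ball of radius $R$, we remove the restriction $R/\alpha$ from the conditional Rényi certificate.

## 2 Retained laws and their tilts

Fix $\sigma>0$ and a measurable set $K\subseteq\mathbb R^n$ of positive measure. Lower-dimensional sets are treated in their affine hull. Write
$$G_a=\mathcal N(a,\sigma^2I),\qquad Q_a=G_a(\cdot\mid K),\qquad \ell(a)=\log G_a(K).$$
A fixed task rule partitions $K$ into finitely many events $E_y$. The filtered classifier maximizes $p_y(a)=Q_a(E_y)$. Its top two labels at $a$ are $A$ and $B$. All $Q_a$ have the same null sets.

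For a fixed $\Lambda>0$, our premise is
$$\operatorname{Cov}(Q_c)\preceq\Lambda\sigma^2I\quad\text{for every center }c.\tag{1}$$
Since $\nabla^2\ell(c)=\operatorname{Cov}(Q_c)/\sigma^4-I/\sigma^2$, the case $\Lambda=1$ is concavity of the log occupancy $\ell$. Put
$$r(a,b)=\sqrt\Lambda\,\|a-b\|/\sigma.$$
For $\Lambda=1$, Theorem 1 of Khilji et al. says that (1) holds if and only if $D_\alpha(Q_a\|Q_b)\le\alpha r(a,b)^2/2$ for all $a,b$ and all finite $\alpha>0$.

For a law $\mu$ on $\mathbb R$ with all exponential moments, define
$$\psi(t)=\log\int e^{tx}\mu(dx),\qquad \mu_t(dx)=e^{tx-\psi(t)}\mu(dx).$$
The tilt $\mu_t$ has mean $m(t)=\psi'(t)$ and variance $v(t)=\psi''(t)$, and $\mathbb E_t$ denotes its expectation. Call $\mu$ *admissible* if $v\le1$ on $\mathbb R$.

Given $a\ne b$, set
$$X(z)=\frac{\langle b-a,z-a\rangle}{\sigma\sqrt\Lambda\,\|b-a\|}.\tag{2}$$
Moving the center a normalized distance $t$ toward $b$ tilts $Q_a$ by $e^{tX}$. Under (1), the law of $X$ under $Q_a$ is therefore admissible. It has no atoms.

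## 3 Concave occupancy controls every event

Write $\operatorname{logit}p=\log\frac p{1-p}$. Define an increasing $C^1$ bijection $T:(0,1)\to\mathbb R$ by $T(1-p)=-T(p)$ and
$$T(p)=\begin{cases}\frac12\operatorname{logit}p,&\frac12\le p\le\frac23,\\[4pt] \sqrt{\frac{16}9+2\log\frac1{3(1-p)}}-\frac43+\frac12\log2,&\frac23\le p<1.\end{cases}$$
Two distinct probabilities with logits $h_1<h_2$ form a *central pair* if
$$\frac1{h_2-h_1}\int_{h_1}^{h_2}e^{x}\,dx\le2\quad\text{and}\quad\frac1{h_2-h_1}\int_{h_1}^{h_2}e^{-x}\,dx\le2.\tag{3}$$
Every pair in $[1/3,2/3]$ is central, as is $(1-p,p)$ for $1/2<p\le0.898$. For $p>1/2$, the pair $(1/2,p)$ is central exactly when $p\le p_*=0.7784\ldots$. The odds of $p_*$ are the root $o>1$ of $o-1=2\log o$.

**Theorem 1 (Global event comparison).** *Assume (1). Let $E$ be measurable, with $p=Q_a(E)\in(0,1)$ and $q=Q_b(E)$. Then*
$$|T(p)-T(q)|\le r(a,b).\tag{4}$$
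*If $(p,q)$ is central, then also*
$$\tfrac12|\operatorname{logit}p-\operatorname{logit}q|\le r(a,b).\tag{5}$$

Appendix A proves the two variance lemmas behind the theorem, and Appendix B completes the proof.

Let $d_*(p,q)$ be the infimum of $r(a,b)$ over all sets $K$ satisfying (1), all events $E$, and all centers with $Q_a(E)=p$ and $Q_b(E)=q$. This function is the best event comparison that (1) can imply.

**Theorem 2 (Sharpness).** *For every $n,\sigma,\Lambda$ and all distinct $p,q\in(0,1)$,*
$$|T(p)-T(q)|\le d_*(p,q)\le1.08\,|T(p)-T(q)|.$$
*Moreover, $d_*(p,q)\le\frac12|\operatorname{logit}p-\operatorname{logit}q|$, with equality if and only if $(p,q)$ is central.*

Two thin bands approach equality in (5). Outside the central region, a light third band shortens the required shift. Equally spaced bands give the factor 1.08. The constructions are in Appendix C.

**Proposition 3 (Strict gain over all divergence orders).** *For distinct $p,q\in(0,1)$,*
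$$\sup_{\alpha>0}\frac2\alpha D_\alpha\big(\operatorname{Ber}(p)\,\|\,\operatorname{Ber}(q)\big)<|T(p)-T(q)|^2.$$

The optimal conversion of Rényi bounds permits exactly the pairs whose Bernoulli laws satisfy those bounds in both directions (Riess et al., 2026, Proposition 2.4 and Theorem 4.4). Thus (4) requires a strictly larger shift for every pair. Its left side is additive along monotone chains, so it also dominates any chaining of such conversions through intermediate centers. The proof is in Appendix B.

## 4 Certifying from conditional probabilities

Event comparison and multiclass certification are instances of one extremal problem. Fix $p_-,p_+>0$ with $p_-+p_+\le1$, and fix $\theta>p_+/p_-$. Let $\tau_*(p_-,p_+;\theta)$ be the infimum of $r(a,b)$ over sets satisfying (1), centers $a,b$, and disjoint events with
$$Q_a(E_\pm)=p_\pm,\qquad Q_b(E_+)=\theta\,Q_b(E_-).$$
For $p<q$, we have $d_*(p,q)=\tau_*(1-p,p;q/(1-q))$.

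A *cut* of $\mu$ is a decomposition $\mu=\mu^-+\mu^0+\mu^+$ into measures carried by $(-\infty,c_-]$, $[c_-,c_+]$, and $[c_+,\infty)$, where $c_-\le c_+$. The middle part may vanish. Put
$$h(t)=\log\int e^{tx}\mu^+(dx)-\log\int e^{tx}\mu^-(dx).$$

**Theorem 4 (Extremal laws are finite).** *The value $\tau_*(p_-,p_+;\theta)$ is the minimum of $\tau>0$ over cuts of admissible laws with $\mu^\pm(\mathbb R)=p_\pm$ and $h(\tau)=\log\theta$. The minimum is attained, and every minimizer has finite support.*

Appendix D gives the proof. The normal law is admissible but is never a minimizer. Consequently, at every probability vector with $p_A>p_B>0$, some filter with concave log occupancy invalidates the ordinary Gaussian radius.

**Corollary 5 (Conditional event certificates).** *Assume (1), and suppose $L_A\le p_A(a)$ and $p_y(a)\le U_B<L_A$ for all $y\ne A$. The filtered classifier is constant on the open ball of radius*
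$$r_T=\frac{\sigma}{2\sqrt\Lambda}\,[T(L_A)-T(U_B)].$$
*If $1/2<L_A\le p_*$, the radius $\frac{\sigma}{2\sqrt\Lambda}\operatorname{logit}L_A$ is also valid.*

*For $p_A>p_B>0$, the largest radius implied by (1) and the label probabilities is $\sigma\tau_*(p_A,p_B;1)/\sqrt\Lambda$. With two labels, it is at most $1.08\,\sigma T(p_A)/\sqrt\Lambda$, and it equals $\frac{\sigma}{2\sqrt\Lambda}\operatorname{logit}p_A$ exactly when $p_A\le p_*$.*

Here $T(0)=-\infty$ and $T(1)=\infty$.

**Local covariance control.** Suppose (1) holds only for $\|c-a\|<R$. Proposition 9 of Khilji et al. certifies
$$r_{\rm R}=\sup_{\alpha\ge1}\min\left\{\frac R\alpha,\ \sigma\sqrt{\frac{2C_\alpha(p_A,p_B)}{\alpha\Lambda}}\right\}.$$
With $\beta=\alpha-1$ and $\xi=\frac12\log(p/q)$, their cost is
$$C_\alpha(p,q)=-\log\left(1-p-q+2\sqrt{pq}\,e^{-\log\cosh(\beta\xi)/\beta}\right),$$
extended by continuity at $\alpha=1$. Define $\widetilde C_\alpha$ by replacing $\log\cosh$ with the Huber function $\mathcal H$. It equals $z^2/2$ for $|z|\le1$ and $|z|-1/2$ otherwise.

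**Proposition 6 (Local certificate without extrapolation).** *Under the local premise, if $p_A>p_B>0$, the filtered classifier is constant on the open ball of radius*
$$r_{\rm H}=\min\left\{R,\ \sup_{\alpha>1}\sigma\sqrt{\frac{2\widetilde C_\alpha(p_A,p_B)}{\alpha\Lambda}}\right\}.$$
*For every $\alpha>1$, we have $\widetilde C_\alpha(p_A,p_B)>C_\alpha(p_A,p_B)$. Hence $r_{\rm H}\ge r_{\rm R}$. The probabilities may be replaced by $L_A$ and $\min\{U_B,1-L_A\}$ when the first exceeds the second.*

Appendix E proves both certificates. They use the same confidence bounds, so one may report the largest applicable radius without further sampling.

## 5 Numerical comparison

The table gives two-label radii for $\sigma=\Lambda=1$ and $R=\infty$. The first row is the Gaussian conversion described in Section 6. The upper bounds come from Theorem 2 at $0.75$ and from (10) with $\varepsilon=1/32$ elsewhere. Entries are rounded, and no proof depends on them.

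| Radius | $p_A=0.75$ | $0.9$ | $0.99$ | $0.999$ |
|---|---|---|---|---|
| $\sqrt{2/\pi}\,\Phi^{-1}(p_A)$ | 0.538 | 1.023 | 1.856 | 2.466 |
| Conditional Rényi, $r_{\rm R}$ | 0.540 | 1.032 | 1.908 | 2.576 |
| **Corollary 5** | **0.549** | **1.059** | **1.978** | **2.673** |
| Upper bound on any valid radius | 0.549 | 1.080 | 2.020 | 2.740 |
| $\Phi^{-1}(p_A)$, invalid | 0.674 | 1.282 | 2.326 | 3.090 |

At these probabilities, the new radius is within 3% of the optimum.

## 6 Related work

The closest work is Khilji et al. (2026), whose setting and covariance premise we adopt. Their Rényi certificate uses the categorical bound of Li et al. (2019). Their convex-set comparison uses Gopi et al. (2022). They also obtain a log-odds radius for sets of bounded diameter, whereas (5) needs no diameter bound. The Lipschitz form of (4) follows the Gaussian formulation of Salman et al. (2019).

Riess et al. (2026) identify the optimal conversion from Rényi bounds to testing errors. Chen et al. (2026) find the optimal conversion from concentrated to Gaussian differential privacy. Chaining the latter along a segment gives $|\Phi^{-1}(p)-\Phi^{-1}(q)|\le\sqrt{\pi/2}\,r(a,b)$. The same constant appears in the convex-order theorem of Zhang (2026). By Proposition 3, Theorem 1 goes beyond these conversions.

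Laws whose tilts have uniformly bounded covariance are called semi-log-concave (Eldan and Shamir, 2022) or tilt-stable (Bizeul, 2023). Lemma 7 uses the classical two-crossing argument for convex order (Karlin and Novikoff, 1963; Whitt, 1985). Lemma 8 integrates the skewness–kurtosis inequality of Pearson (1916). It gives a self-concordance bound of the kind studied by Liu et al. (2024).

## 7 Limitations and conclusion

We have no closed form for $d_*$ outside the central region, and Theorem 4 does not bound the number of atoms. The factor 1.08 concerns events and two-label radii. Optimality is over all filters satisfying (1), so a particular filter may allow more. We report no learned-model experiments.

Concave log occupancy constrains events more tightly than the conversion of its divergence bounds does. The worst case consists of two thin bands exactly on the central region, and of finitely many bands everywhere.

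## References

- P. Bizeul. On the log-Sobolev constant of log-concave vectors. arXiv:2306.12997, 2023.
- Y.-W. Chen, A. Pandey, and J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.
- J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- R. Eldan and O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. *J. Funct. Anal.*, 2022.
- S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
- S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.*, 1963.
- S. I. Khilji, A. Furutanpey, and S. Dustdar. The geometry of randomized smoothing on feasible sets. arXiv:2609.39497, 2026.
- B. Li, C. Chen, W. Wang, and L. Carin. Certified adversarial robustness with additive noise. NeurIPS, 2019.
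- S. Liu, A. Ayoub, F. Sentenac, X. Tan, and C. Szepesvári. Almost free: Self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112, 2024.
- K. Pearson. Mathematical contributions to the theory of evolution, XIX. *Phil. Trans. R. Soc. A*, 1916.
- A. Riess, J. F. Gomez, F. du Pin Calmon, J. A. Schnabel, and G. Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562, 2026.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS, 2019.
- W. Whitt. Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.*, 1985.
- Y. Zhang. Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819, 2026.

## Appendix A. Variance bounds for admissible laws

**Lemma 7 (Restriction).** *If $\mu$ is admissible and $J$ is an interval with $\mu(J)>0$, then $\mu(\cdot\mid J)$ is admissible.*

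*Proof.* Let $\nu$ be a tilt of $\mu(\cdot\mid J)$. We may assume that it is not a point mass. Its mean then lies in the interior of the convex hull of the support of $\mu$, so it equals $m(s)$ for some $s$. The density $g=d\nu/d\mu_s$ has the form $Ce^{\lambda x}\mathbf 1_J(x)$. Hence $\{g>1\}$ is an interval, and $g-1$ is orthogonal in $L^2(\mu_s)$ to affine functions.

If the interval is empty or all of $\mathbb R$, equality of masses gives $\nu=\mu_s$. If it is a half-line with endpoint $x_1$, then $(x-x_1)(g-1)$ has one sign and integral zero. This again gives $\nu=\mu_s$. Otherwise its endpoints $x_1\le x_2$ satisfy $(x-x_1)(x-x_2)(g-1)\le0$ everywhere. Integration gives $\operatorname{Var}\nu\le v(s)\le1$. ∎

**Lemma 8 (Variance growth).** *Every admissible law satisfies $|v'|\le2v\sqrt{1-v}$.*

*Proof.* Point masses are trivial, so assume $v>0$. With $U=X-m(t)$, we have $v'=\mathbb E_tU^3$ and $v''=\mathbb E_tU^4-3v^2$. Therefore
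$$0\le\mathbb E_t\left(U^2-v-\frac{v'}vU\right)^2=v''+2v^2-\frac{(v')^2}v.$$
Thus $g=\log v$ satisfies $g''\ge-2v$. The function $\mathcal E=(g')^2+4v$ has derivative $2g'(g''+2v)$, so it is nondecreasing wherever $g'>0$.

Suppose $g'(t_0)>0$ and $\mathcal E(t_0)=4+\gamma^2$ with $\gamma>0$. As long as $g'$ stays positive after $t_0$, we have $(g')^2\ge4+\gamma^2-4v\ge\gamma^2$. By continuity, $g'\ge\gamma$ on $[t_0,\infty)$, contradicting $g\le0$. Reflection handles $g'(t_0)<0$, and $g'(t_0)=0$ is immediate. Hence $\mathcal E\le4$, which is the claim. ∎

## Appendix B. Event comparison proofs

### Proof of Theorem 1

Exchanging the centers if necessary, assume $p<q$. Let $\mu$ be the law of (2) under $Q_a$. Choose $c$ with $\mu(X>c)=p$ and put $P(t)=\mu_t(X>c)$. This function increases strictly from zero to one. The Neyman–Pearson lemma gives $q\le P(r(a,b))$. It therefore suffices to bound $t_2-t_1$ from below, where $P(t_1)=p$ and $P(t_2)=q$. Shift the time origin so that $P(0)=1/2$.

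Let $m_\pm(t)$ and $v_\pm(t)$ be the conditional means and variances above and below $c$. Lemmas 7 and 8 give
$$v_\pm\le1,\qquad|v_\pm'|\le2v_\pm\sqrt{1-v_\pm}.$$
Set $h=\operatorname{logit}P$ and $\Delta=m_+-m_->0$. Then $h'=\Delta$ and $\Delta'=v_+-v_-$. Write $V_\pm=v_\pm(0)$. The law of total variance at time zero gives
$$\Delta(0)^2+2V_++2V_-\le4.\tag{6}$$
Reflecting both $X$ and $t$ exchanges the two sides and preserves (3).

**The middle range.** While $0\le h\le\log2$, put $k=2e^{-h}-1\in[0,1]$. We claim that
$$\mathcal G:=\Delta^2+2kv_+\le4.\tag{7}$$
This holds at time zero by (6). Differentiation gives
$$\mathcal G'=-2\Delta v_-+2k(v_+'-\Delta v_+).$$
Where $\mathcal G>4$, we have $\Delta^2>4-2v_+\ge4(1-v_+)$. There $v_+'\le\Delta v_+$, and so $\mathcal G'\le0$. Hence $\mathcal G$ cannot rise above $4$. In particular, $(T\circ P)'=\Delta/2\le1$ when $1/2\le P\le2/3$.

**The tails.** Put $w=-\log(1-P)$. Then
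$$w'=m-m_-=P\Delta>0,\qquad w''=v-v_-.\tag{8}$$
Since $w''\le1$, the function $(w')^2-2w$ is nonincreasing. At $P=2/3$, (7) gives $w'\le4/3$. Afterwards,
$$(w')^2\le\tfrac{16}9+2(w-\log3),$$
which says that $(T\circ P)'\le1$. Reflection covers $P\le1/2$, and integration proves (4).

**Central pairs on one side of $1/2$.** Let $h_i=h(t_i)$ satisfy (3), and put $\delta=(h_2-h_1)/2$. We must show that $t_2-t_1\ge\delta$.

Suppose first that $h_1\ge0$. Condition (3) forces $h_1<\log2$. With $V=v_+(t_1)$, (7) gives $\Delta(t_1)\le2-\frac V2(2e^{-h_1}-1)$. Also $v_+(t_1+s)\le Ve^{2s}$ for $s\ge0$. Integrating $\Delta'\le v_+$ gives
$$\Delta(t_1+s)\le2+\tfrac V2e^{-h_1}\big(e^{h_1+2s}-2\big).$$
By (3), the integral over $0\le s\le\delta$ is at most $2\delta$. Thus $h(t_1+\delta)\le h_2$, as required. Reflection covers $h_2\le0$.

**Central pairs across $1/2$.** Now let $h_1<0<h_2$. We have $v_+(t)\le V_+e^{2t}$ for $t\ge0$, and the reverse inequality for $t\le0$. Hence $\int_0^tv_+\le V_+(e^{2t}-1)/2$ for every real $t$. Likewise, $-\int_0^tv_-\le V_-(e^{-2t}-1)/2$. Since (6) gives $\Delta(0)\le2-(V_++V_-)/2$, we obtain
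$$\Delta(t)-2\le\tfrac{V_+}2(e^{2t}-2)+\tfrac{V_-}2(e^{-2t}-2)\qquad(t\in\mathbb R).\tag{9}$$

Suppose $t_2-t_1<\delta$. Then $\Delta-2$ has positive integral over every interval of length $\delta$ containing $[t_1,t_2]$. By (3) and (9), $[h_1/2,h_2/2]$ is not such an interval. After reflection, we may therefore assume $\eta=2t_2-h_2>0$. Put
$$s=t_2-\delta=(h_1+\eta)/2<t_1<0.$$
The averages of $e^{\pm2t}$ over $[s,t_2]$ are at most $2e^{\pm\eta}$. Integrating (9) there gives
$$0<V_+(e^\eta-1)+V_-(e^{-\eta}-1).$$
Thus $V_+>V_-e^{-\eta}$. Since $V_-\le1$, it follows that $V_--V_+<\eta$.

Next, $h(s)<h_1=2s-\eta$. Put $x=-2s\in(0,|h_1|)$. Integrating (9) over $[s,0]$ gives
$$\eta<\tfrac{V_-}4(e^x-1-2x)-\tfrac{V_+}4(2x-1+e^{-x}).$$
The average of either $e^z$ or $e^{-z}$ over $[h_1,-h_1]$ is $\sinh|h_1|/|h_1|$. It is at most $2$, by the first part of (3) if $h_2\ge|h_1|$ and by the second part otherwise. Hence $\sinh x\le2x$, and in particular $x<2.2$. Therefore
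$$e^x-1-2x\le\kappa:=2x-1+e^{-x}\in(0,4).$$
We conclude that $0<\eta<\kappa(V_--V_+)/4$, so $V_--V_+>\eta$. This contradiction proves (5). ∎

### Proof of Proposition 3

Let $\Psi=T^{-1}$, $g_1(t)=\log\Psi(t)+t^2/2$, and $g_0(t)=g_1(-t)$. These functions are $C^1$, and $\sum_ie^{g_i(t)-t^2/2}=1$.

Where $\Psi<1/3$, we have $g_1''=0$. Where $1/3<\Psi<2/3$, we have $g_1''=\tanh^2t$. Where $y=1-\Psi<1/3$, put
$$z^2=\tfrac{16}9+2\log\tfrac1{3y}\le\tfrac2{3y}-\tfrac29.$$
There $g_1''=(1-y-z^2y)/(1-y)^2>0$. Both $g_i$ are therefore convex, and their sum is strictly convex.

Let $t=T(p)$, $s=T(q)$, and $u=\alpha t+(1-\alpha)s$. The Bernoulli divergence satisfies
$$e^{(\alpha-1)D_\alpha}=e^{\alpha(\alpha-1)(t-s)^2/2}\sum_ie^{\alpha g_i(t)+(1-\alpha)g_i(s)-u^2/2}.$$
Comparison with $g_i(u)$ shows that the sum is below one for $\alpha>1$ and above one for $\alpha<1$. In both cases, $D_\alpha<\alpha(t-s)^2/2$. For $\alpha=1$, the same strict bound follows from the tangent inequalities at $t$ and the identity $\sum_ie^{g_i(t)-t^2/2}g_i'(t)=t$.

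Finally, $D_\alpha/\alpha$ is continuous in $\alpha$. It tends to zero as $\alpha\to\infty$ and to the reversed KL divergence as $\alpha\to0$. The inequality thus remains strict for the supremum. ∎

## Appendix C. Band constructions

**Lemma 9 (Realization).** *If a finitely supported admissible law has a cut with masses $p_\pm$ and $h(\tau)=\log\theta$, then $\tau_*(p_-,p_+;\theta)\le\tau$. The ratio $Q_b(E_+)/Q_b(E_-)$ can be made larger than $\theta$ at any normalized distance above $\tau$.*

*Proof.* Let the atoms be $x_i$, with weights $w_i$, and fix $\gamma\in(0,1)$. In the coordinate (2), retain intervals centered at $\gamma x_i$ with Gaussian masses $\varepsilon w_i$. Confine the orthogonal coordinates to a small cube. They are then independent of $X$ and have covariance at most $\Lambda\sigma^2I$. Divide each interval among the three cells in the proportions of its atom. The nominal masses are exactly $p_\pm$.

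As $\varepsilon\to0$, the tilted variance of $X$ converges locally uniformly to $\gamma^2v(\gamma t)\le\gamma^2$. For large $|t|$, all but an exponentially small mass lies in one extreme interval, uniformly in small $\varepsilon$. The support is bounded, so the variance is below one there too. Hence (1) holds for small $\varepsilon$.

The log ratio converges to the strictly increasing function $h(\gamma t)$. At any $t>\tau/\gamma$, it therefore exceeds $\log\theta$ for small $\varepsilon$. Apply the intermediate value theorem and let $\gamma\uparrow1$. ∎

### Proof of Theorem 2

Theorem 1 supplies the lower bounds. By Lemma 9, $d_*(p,q)$ is at most the time that a two-cell cut of a finitely supported admissible law takes to pass from $p$ to $q$. Let $h_1<h_2$ be the two logits.

**Two and three atoms.** For $0\le\varepsilon<1/4$, put $d=2\sqrt{1-4\varepsilon}$. Give the points $0,d,2d$ weights proportional to $1,1,\varepsilon$. With $y=e^{dt}$ and $z=y^{-1}+1+\varepsilon y$,
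$$v(t)=d^2\,\frac{z-(1-4\varepsilon)}{z^2}\le\frac{d^2}{4(1-4\varepsilon)}=1.$$
Cut between the first two atoms, so that $e^h=y+\varepsilon y^2$. For $\varepsilon=0$, the passage time is $(h_2-h_1)/2$. For $\varepsilon>0$, it is
$$\frac1{2\sqrt{1-4\varepsilon}}\log\frac{\sqrt{1+4\varepsilon e^{h_2}}-1}{\sqrt{1+4\varepsilon e^{h_1}}-1}.\tag{10}$$
This expands as
$$\frac{h_2-h_1}2-\frac\varepsilon2\int_{h_1}^{h_2}(e^x-2)\,dx+O(\varepsilon^2).$$
If the first condition in (3) fails, a small $\varepsilon$ strictly shortens the time. The reflected law handles failure of the second condition.

**A lattice.** Give each point $x\in\sqrt\pi(\mathbb Z+\frac12)$ weight proportional to $e^{-x^2/2}$, and cut at zero. Use the notation of Appendix B, with $s=\sqrt\pi\,t$ and $\varrho=e^{-2\pi}$. Poisson summation and the Jacobi triple product give
$$\psi(t)=\text{const}+\frac{t^2}2-2\sum_{k\ge1}\frac{\varrho^k\cos2ks}{k(1-\varrho^{2k})},\qquad v(t)=1+8\pi\sum_{k\ge1}\frac{k\varrho^k\cos2ks}{1-\varrho^{2k}}.$$
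The first cosine coefficient of $v$ lies in $(0.0469,0.047)$, and the others sum to less than $0.0002$. Hence
$$0.999+0.047\cos2s\le v\le1.048.$$

Below the cut, $X=-\sqrt\pi(j+\frac12)$, where $j\ge0$ has weight proportional to $e^{-\pi j(j+1)/2-js}$. For $s\ge0$,
$$v_-\le\pi e^{-s}\sum_{j\ge1}j^2e^{-\pi j(j+1)/2}\le0.137e^{-s}.$$
On $[0,0.25]$, $[0.25,0.6]$, $[0.6,1]$, and $[1,\infty)$, the function $\cos2s$ is at least $0.87$, $0.36$, $-0.42$, and $-1$, respectively. On the same intervals, $e^{-s}$ is at most $1$, $0.78$, $0.55$, and $0.37$. In each case, (8) gives $w''=v-v_-\ge0.9$. Also
$$w'(0)\ge\sqrt\pi\left(\frac12+\frac1{1+e^\pi}\right)>\sqrt{0.9}.$$
Therefore $(w')^2\ge0.9\,[1+2(w-\log2)]$ for $t\ge0$.

Write $(T\circ P)'=w'/J$. Here $J=2P$ for $1/2\le P\le2/3$, and $J^2=\frac{16}9+2(w-\log3)$ afterwards. We have $J=1$ at $w=\log2$ and $d(J^2)/dw\le2$. Thus $J^2\le1+2(w-\log2)$, and $(T\circ P)'\ge\sqrt{0.9}$. Symmetry extends this bound to $t<0$.

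Dividing $X$ by $\sqrt{1.048}$ makes the law admissible. Its passage time is then at most $\sqrt{1.048/0.9}\,|T(p)-T(q)|$, and $\sqrt{1.048/0.9}<1.08$. Its restrictions to $[-N,N]$ are finitely supported and admissible by Lemma 7. Their passage times converge as $N\to\infty$, because their log odds converge pointwise to a strictly increasing function. ∎

## Appendix D. Finite support of extremal laws

### Proof of Theorem 4

Given a filter, replace $E_+$ and $E_-$ by the upper and lower tails of (2) with the same $Q_a$ masses. By the Neyman–Pearson lemma, the ratio at $b$ cannot decrease. The infimum over cuts is therefore at most $\tau_*$. Lemma 9 gives the reverse inequality once a finitely supported minimizer is found.

**Existence.** Take a minimizing sequence and center each law, which leaves $h$ unchanged. Admissibility gives
$$\mathbb E_te^{s(X-m(t))}\le e^{s^2/2}.\tag{11}$$
The laws are therefore tight, and every exponential is uniformly integrable. Chebyshev's inequality bounds $c_\pm$. Along a subsequence, the cut points and the three parts converge, together with their Laplace transforms and derivatives. The limit is a centered minimizer $\mu$ with time $\tau$. Since $\theta>p_+/p_-$, we have $\tau>0$ and $\mu$ is not a point mass. Hence $h'>0$.

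**Stationarity.** Let $Y\in\{-,0,+\}$ be the cell label, omitting the middle cell if it is null. Define
$$\mathcal L_t(g)=\operatorname{Cov}_t\big(g,(X-m(t))^2\big).$$
By (11), $|\mathcal L_t(g)|\le C\sqrt{\operatorname{Var}_tg}$ for an absolute constant $C$.

Let $f$ be Lipschitz and constant near each of $\pm\infty$. Put $\bar f=f(X)-\mathbb E_0[f\mid Y]$. Then $\mathcal L_t(\bar f)\to0$ as $t\to\infty$. Indeed, either the support is bounded above and $v(t)\to0$, or $\mu_t$ escapes to the region where $\bar f$ is constant. The same holds as $t\to-\infty$.

Set $\mathcal L_{\pm\infty}=0$ and define $v(\pm\infty)$ by upper limits. The set
$$Z^*=\{t\in[-\infty,\infty]:v(t)=1\}$$
is compact. It is nonempty, since otherwise dilating $\mu$ would shorten $\tau$. Write $Z=Z^*\cap\mathbb R$.

Reweight the cut by $1+\varepsilon\bar f$ for small $\varepsilon>0$. The cell masses are unchanged. By the implicit function theorem, the time becomes $\tau-\varepsilon\Gamma(f)+O(\varepsilon^2)$, where
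$$\Gamma(f)=\frac{\mathbb E_\tau[\bar f\mid+]-\mathbb E_\tau[\bar f\mid-]}{h'(\tau)}.$$
The new tilted variance is at most the new second moment about $m(t)$. This is $v(t)+\varepsilon\mathcal L_t(\bar f)+O(\varepsilon^2)$, uniformly in $t$. By compactness and upper semicontinuity, its supremum is at most $1+\varepsilon\max_{Z^*}\mathcal L_t(\bar f)+o(\varepsilon)$. Rescaling to an admissible law multiplies the time by the square root of this bound. Minimality therefore gives
$$\Gamma(f)\le\frac\tau2\max_{t\in Z^*}\mathcal L_t(\bar f).$$

Applying this to $\pm f$ shows that $\Gamma$ factors through the linear map $f\mapsto\mathcal L_\cdot(\bar f)\in C(Z^*)$. The Hahn–Banach and Riesz theorems give a positive measure $\lambda$ of mass $\tau/2$ on $Z^*$ with $\Gamma(f)=\int\mathcal L_t(\bar f)\,\lambda(dt)$. Expanding $\bar f$, we obtain constants $k_y$ such that
$$\int_Z\mathcal L_t(f)\,\lambda(dt)=\frac{\mathbb E_\tau[f\mid+]-\mathbb E_\tau[f\mid-]}{h'(\tau)}+\sum_yk_y\,\mathbb E_0[f\mid y].\tag{12}$$
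Since $|\mathcal L_t(f)|\le C\operatorname{Lip}(f)$, truncation and dominated convergence extend (12) to all Lipschitz $f$.

Test (12) on functions supported inside one cell and apply Fubini's theorem. For $\mu$-almost every $x$ in the interior of cell $y$,
$$F(x):=\int_Ze^{tx-\psi(t)}\big((x-m(t))^2-1\big)\,\lambda(dt)=A_ye^{\tau x}+B_y,\tag{13}$$
where $A_-<0=A_0<A_+$ and the $B_y$ are real.

If $v\equiv1$, then $\mu$ is standard normal and $F$ is entire. This contradicts (13), since $A_-\ne A_+$. As $v$ is analytic, $Z$ is therefore locally finite.

**Bounded support.** Suppose the support is unbounded above. For $z>c_+$, put
$$f_z(x)=(x-z)_+,\qquad N_z=\int f_z(x)e^{\tau x}\mu(dx)>0.$$
As $z\to\infty$, the right side of (12) at $f_z$, divided by $N_z$, tends to $A_+\ne0$.

At $t\in Z$, we have $v(t)=1$ and $v'(t)=0$. Thus $(X-m(t))^2-1$ is orthogonal to affine functions under $\mu_t$. Subtract from the convex function $f_z$ the line that meets it at $m(t)\pm1$. The product of this difference with $(x-m(t))^2-1$ is nonnegative, so $\mathcal L_t(f_z)\ge0$.

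If $\lambda$ charges a finite $s\ge\tau$, the left side of (12) is at least $\lambda(\{s\})\mathcal L_s(f_z)$. But $\mathcal L_s(f_z)/N_z\to\infty$, a contradiction.

Otherwise, local finiteness implies that $\lambda|_Z$ is carried by $(-\infty,s]$ for some $s<\tau$. For $x\ge m(s)+2$, differentiation shows that $(x-m(t))^2e^{tx-\psi(t)}$ is nondecreasing in $t\le s$. For large $z$, the left side of (12) thus lies between zero and
$$\lambda(Z)\int f_z(x)(x-m(s))^2e^{sx-\psi(s)}\mu(dx)=o(N_z).$$
This is again a contradiction.

The argument used only that the right side of (13) is asymptotic to a nonzero multiple of an exponential. This also holds as $x\to-\infty$, with exponent zero if $B_-\ne0$ and exponent $\tau$ otherwise. The mirrored argument bounds the support below.

**Finite support.** Now $v(\pm\infty)=0$, so $Z^*=Z$ is finite and $\lambda(Z)>0$. Hence $F$ is an exponential polynomial with a nonzero term $x^2e^{sx}$. Each function $F(x)-A_ye^{\tau x}-B_y$ is entire and not identically zero. By (13), the compact support lies in the union of their zero sets and $\{c_-,c_+\}$. It is therefore finite. ∎

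## Appendix E. Certificate proofs

### Proof of Corollary 5

Null labels remain null at every center. If $\|b-a\|<r_T$, then (4) gives, for every $y\ne A$,
$$T(p_A(b))\ge T(L_A)-r(a,b)>T(U_B)+r(a,b)\ge T(p_y(b)).$$
For the second radius, suppose $p_A(b)\le1/2$. The segment from $a$ to $b$ then contains centers where $p_A$ equals $L_A$ and $1/2$. Apply (5) to those centers.

For the optimal radius, suppose a competitor ties $A$ at $b$. Enlarge its event, outside $E_A$, to $Q_a$ mass $p_B$. The enlarged event ties $E_A$ somewhere on the segment, so $r(a,b)\ge\tau_*(p_A,p_B;1)$. Conversely, Theorem 4 and Lemma 9 give a strict reversal at any larger distance. The remaining labels can share the middle cell in any prescribed proportions. With two labels, this value is $d_*(1/2,p_A)$, and Theorem 2 applies. ∎

### Proof of Proposition 6

Fix $\beta=\alpha-1>0$. With $\xi=\frac12\log(p/q)$, write
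$$W(p,q)=\sqrt{pq}\,e^{-\mathcal H(\beta\xi)/\beta},\qquad S(p,q)=1-p-q+2W(p,q).$$
For $\lambda=\mathcal H'(\beta\xi)\in[-1,1]$,
$$\partial_pW=\frac{(1-\lambda)W}{2p},\qquad\partial_qW=\frac{(1+\lambda)W}{2q}.$$
Thus $W$ is nondecreasing in both arguments. For $p\ge q$, we have $\lambda\ge0$ and $q\le W\le p$. There $S$ is nonincreasing in $p$ and nondecreasing in $q$. This justifies substituting the confidence bounds.

Suppose a competitor $y$ ties $A$ at $b$, where $\|b-a\|<R$. Let $x>0$ be their common probability and put $r=r(a,b)$. Let $X$ be the normalized projection toward $a$, centered under $Q_b$. The covariance bound on the segment gives
$$\frac{dQ_a}{dQ_b}=e^{rX-\psi(r)},\qquad\psi(r)\le\frac{r^2}2,\qquad\operatorname{Var}_{Q_b}X\le1.$$
Write $s+\delta$, $s-\delta$, and $s_0$ for the conditional means of $X$ under $Q_b$ on $E_A$, $E_y$, and the rest. Take $s_0=0$ if the rest is null. Then
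$$2xs+(1-2x)s_0=0,\qquad2x\delta^2\le1.$$
By Jensen's inequality, the three probabilities at $a$ are at least $e^{-r^2/2}$ times
$$xe^{r(s+\delta)},\qquad xe^{r(s-\delta)},\qquad(1-2x)e^{rs_0}.$$
Monotonicity of $W$, the bound $\mathcal H(z)\le z^2/2$, and Jensen's inequality now give
$$S(p_A,p_y)\ge e^{-r^2/2}\left[(1-2x)e^{rs_0}+2xe^{rs-\beta r^2\delta^2/2}\right]\ge e^{-r^2/2-\beta r^2x\delta^2}\ge e^{-\alpha r^2/2}.$$
Since $S(p_A,p_B)\ge S(p_A,p_y)$, every tie requires $\widetilde C_\alpha(p_A,p_B)\le\alpha r^2/2$ for all $\alpha>1$. No tie occurs inside $r_{\rm H}$, so by continuity the decision is constant there.

Finally, $\mathcal H'(z)=\min\{z,1\}>\tanh z$ for $z>0$. Hence $\mathcal H(z)>\log\cosh z$ and $\widetilde C_\alpha>C_\alpha$. Both costs tend to $C_1$ as $\alpha\downarrow1$, which gives $r_{\rm H}\ge r_{\rm R}$. ∎
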